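\documentclass[11pt]{amsart}
\usepackage{times,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand\reals{{\mathbb R}}
\newcommand\complexes{{\mathbb C}}
\newcommand\rationals{{\mathbb Q}}
\newcommand\integers{{\mathbb Z}}
\newcommand\bfx{{\mathbf x}}
\newcommand\bfv{{\mathbf v}}
\newcommand\EE{{\mathsf E}}
\newcommand\PP{{\mathsf P}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\vol}{vol}
\renewcommand\epsilon{\varepsilon}

\begin{document}
\title[Spectral bounds and regulators]{Spectral bounds on codes and regulators
of groups of units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We apply the spectral form of Delsarte's linear programming method to elements
of small height in a number field. We show that every group of units of rank
$r\ge2$ has $\ell^1$-regulator at least $c(4/3)^r$, where $c>0$ is absolute.
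This proves the Bertrand--Rodriguez Villegas conjecture for groups of units
(that is, for decomposable wedge products) in all ranks except rank one, where
it is Lehmer's conjecture. We also show that
$\Reg(K)/\Reg(F)\ge c\cdot1.01^{[K:\rationals]}$ for every proper extension
$K/F$ of number fields, which answers a question of Berg\'e and Martinet.
\end{abstract}
\maketitle

\subsection*{1. Introduction.}
A spherical code is a finite set of unit vectors in $\reals^n$ whose pairwise
scalar products do not exceed a given number $t$. For small $t$, the averaging
argument of Elias bounds the logarithm of its size by $O(nt)$. Delsarte's
linear programming method \cite{del73} does much better. In the hands of
McEliece, Rodemich, Rumsey, and Welch \cite{mrrw} for binary codes, and of
Kabatiansky and Levenshtein \cite{kl} for the sphere, it gives
$O(nt^2\log(1/t))$. Barg and Nogin \cite{bn}, following Bachoc \cite{bac},
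derived these bounds from the Perron eigenvector of a tridiagonal matrix. The
exact exponent of Delsarte's program has since been found \cite{sal}, but the
classical estimate will be enough for us.

A similar packing problem occurs in arithmetic. Let $K$ be a number field of
degree $n$. For a place $v$ of $K$, let $d_v$ be its local degree and let
$|\cdot|_v$ extend the usual absolute value on $\rationals$. The height of
$\alpha\in K^*$ is $h(\alpha)=\frac1{2n}\sum_vd_v\big|\log|\alpha|_v\big|$.
The product formula keeps distinct elements of small height apart. Loher and
Masser \cite{lm} proved that for $n\ge2$ the number $N_K(h)$ of elements of
$K^*$ of height at most $h$ satisfies
\begin{equation}\label{eq:lm}
   N_K(h)=O(n\log n\cdot e^{2nh}).
\end{equation}
As in the Elias bound, the exponent is linear in the small parameter.

Such counts control regulators. Let $U_K$ be the unit group of $K$, and put
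$\ell(u)=(d_v\log|u|_v)_{v\mid\infty}$. For a subgroup $E\subset U_K$ of rank
$r$ with basis $u_1,\dots,u_r$ modulo torsion, its {\em $\ell^1$-regulator} is
$$
   R(E)=\|\ell(u_1)\wedge\dots\wedge\ell(u_r)\|_1 .
$$
This is the sum of the absolute values of all $r\times r$ minors of the matrix
$(d_v\log|u_i|_v)$. Sharpening a question of Bertrand \cite{ber}, Rodriguez
Villegas conjectured that $R(E)\ge c_0c_1^r$ with absolute constants $c_0>0$
and $c_1>1$; see \cite{cfs}. For $r=1$ this is equivalent to Lehmer's
conjecture. For $E=U_K$ we have $R(E)=(r+1)\Reg(K)$, and the inequality is a
theorem of Zimmert \cite{zim}. It is also known for totally real fields, by
work of Pohst \cite{poh}. For each fixed $r\ge2$, a lower bound depending on
$r$ follows from a theorem of Amoroso and David \cite{ad99}, who obtained
further partial results in \cite{ad21}. Chinburg, Friedman, and Sundstrom
\cite{cfs} proved the conjecture for groups that contain the relative units of
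an extension $K/F$ with $[K:F]$ large compared with $[F:\rationals]$.

A related question of Berg\'e and Martinet \cite{bm} asks whether
$\Reg(K)/\Reg(F)$ is bounded below by an absolute constant for all extensions
$K/F$. Costa and Friedman \cite{cf} settled the totally real case. Friedman and
Skoruppa \cite{fs} proved a lower bound of the form
$(c_0c_1^{[K:F]})^{[F:\rationals]}$, which answers the question when $[K:F]$
exceeds an absolute constant.

In this paper we carry the spectral method over to number fields. For small
$h$ it replaces the exponent $2nh$ in \eqref{eq:lm} by $O(nh^2\log(1/h))$
(Theorem \ref{thm:count}). Our main results, Theorems \ref{thm:rv} and
\ref{thm:ratio}, state that for an absolute constant $c>0$,
\begin{align*}
   R(E)&\ge c\,(4/3)^r &&\text{for every $K$ and every $E\subset U_K$ of rank
   $r\ge2$},\\
   \Reg(K)/\Reg(F)&\ge c\cdot1.01^{n} &&\text{for every $K$ and every subfield
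   $F\ne K$}.
\end{align*}
We do not prove the case $r=1$. The conjecture is stated in \cite{cfs} for all
nonzero elements of $\bigwedge^r\ell(U_K)$, and we treat only the decomposable
ones.

Elements of small height do not directly give a good spherical code. The
product formula bounds an infinite sum of positive semidefinite kernels, and it
does not bound the first term of this sum. The point of our argument is that
the eigenvector of \cite{bn} can nevertheless be computed from the first term
alone. All the other terms together cost a factor of order $\log n$. The
expansion of $\log|1-\zeta|$ that produces these kernels is a standard tool in
Lehmer's problem since Blanksby and Montgomery \cite{blm}. Passing from a count
to a bound on heights by translating a convex body follows \cite{lm}. The use
of Reisner's inequality to relate $R(E)$ to a volume is due to Vaaler
\cite{vaa}.

\subsection*{2. A bound on the code size}
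All logarithms are natural, and ``psd'' means positive semidefinite. We use
freely that entrywise products of psd matrices are psd. In this section
$n\ge5$.

Let $p_0=1,p_1,\dots$ be the Gegenbauer polynomials of the sphere $S^{n-1}$,
with positive leading coefficients. They are taken orthonormal with respect to
the distribution of the scalar product of two random unit vectors. We need the
following standard facts; see \cite{kl} and \cite[Sect.~3.3]{bn}. For any unit
vectors $\bfx_1,\dots,\bfx_M$, the matrix with entries $p_k((\bfx_i,\bfx_j))$
is psd. Each product $p_ip_j$ has nonnegative coefficients in the basis
$\{p_k\}$. The number $D_k=\sum_{i\le k}p_i(1)^2$ is the dimension of the space
of polynomials of degree at most $k$ on the sphere, so $D_k\le\binom{n+k}k$.
Finally,
$$
   xp_i=a_ip_{i+1}+a_{i-1}p_{i-1},\qquad
   a_i^2=\frac{(i+1)(n+i-2)}{(n+2i)(n+2i-2)},\qquad p_{-1}=0,
$$
and the sequence $a_i>0$ is increasing. Let $S_k$ be the symmetric tridiagonal
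matrix of order $k+1$ with zero diagonal and off-diagonal entries
$a_0,\dots,a_{k-1}$. Denote its largest eigenvalue by $\lambda_k$.

We begin with a version of \cite[Theorem 2]{bn} in which the distance
condition is imposed on a matrix that dominates the Gram matrix.

\begin{theorem}\label{thm:spec}
Let $\bfx_1,\dots,\bfx_M\in S^{n-1}$, not necessarily distinct. Let $G$ be a
real symmetric matrix such that the matrix $(G_{ij}-(\bfx_i,\bfx_j))$ is psd.
Suppose that $G_{ij}\le t$ for $i\ne j$ and $G_{ii}\le t+b$ for all $i$, where
$b>0$. Then
$$
    M\le\frac{b\,D_k}{\lambda_k-t}
$$
for every $k\ge1$ such that $\lambda_k>t$.
\end{theorem}

\begin{proof}
By the Perron--Frobenius theorem, $S_k$ has a positive unit eigenvector
$(f_0,\dots,f_k)$ with eigenvalue $\lambda_k$. The polynomial $f=\sum f_ip_i$
satisfies $xf=\lambda_kf+a_kf_kp_{k+1}$, and $f(1)^2\le D_k$ by the
Cauchy--Schwarz inequality. Put $x_{ij}=(\bfx_i,\bfx_j)$ and
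$$
   W=\sum_{i,j}(G_{ij}-t)f(x_{ij})^2 .
$$
The terms with $i\neq j$ are nonpositive, so $W\le MbD_k$. On the other hand,
$$
  W=\sum_{i,j}(G_{ij}-x_{ij})f(x_{ij})^2
   +a_kf_k\sum_{i,j}p_{k+1}(x_{ij})f(x_{ij})
   +(\lambda_k-t)\sum_{i,j}f(x_{ij})^2 .
$$
The first two sums are sums of all entries of psd matrices, hence nonnegative.
The polynomial $f^2$ has nonnegative coefficients in the basis $\{p_i\}$, and
its coefficient of $p_0$ is $\sum f_i^2=1$. Therefore the last sum is at least
$M^2$, and $W\ge(\lambda_k-t)M^2$.
\end{proof}

For $\rho>0$ put
$$
  \lambda(\rho)=\frac{2\sqrt{\rho(1+\rho)}}{1+2\rho},\qquad
  H(\rho)=(1+\rho)\log(1+\rho)-\rho\log\rho .
$$

\begin{lemma}\label{lem:eig}
{\rm(a)} If $1\le k\le n$, then $\lambda_k\ge\sqrt{k/(6n)}$ and
$D_k\le(2en/k)^k$.

{\rm(b)} If $k=\lfloor\rho n\rfloor$ and $n\to\infty$, then
$\lambda_k\ge\lambda(\rho)-o(1)$ and $D_k\le e^{nH(\rho)}$, uniformly for
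$\rho$ in a compact subset of $(0,\infty)$.
\end{lemma}

\begin{proof}
As in \cite[Lemma 2]{bn}, the Rayleigh quotient of the indicator vector of the
last $s$ coordinates gives $\lambda_k\ge2(1-1/s)a_{k-s+1}$ for $2\le s\le k+1$.
For (a) take $s=2$ and note that
$$
  a_{k-1}^2=\frac{k}{n+2k-2}\cdot\frac{n+k-3}{n+2k-4}\ge\frac k{3n}\cdot\frac12.
$$
For (b) take $s=\lfloor\sqrt n\rfloor$. The bounds on $D_k$ follow from
$\binom{n+k}k\le(e(n+k)/k)^k$ and $\binom{n+k}k\le e^{nH(k/n)}$.
\end{proof}

Now let $K$ be a number field of degree $n$. The letter $\sigma$ will run over
the $n$ embeddings of $K$ into $\complexes$. For $\alpha\in K^*$ write
$\sigma\alpha=\exp(x_\sigma(\alpha)+i\varphi_\sigma(\alpha))$ with
$x_\sigma,\varphi_\sigma$ real, and put $x(\alpha)=(x_\sigma(\alpha))_\sigma$.
Then $\|x(\alpha)\|_1\le2nh(\alpha)$, with equality for units.

Call a finite set $C\subset K^*$ a {\em $(T,q)$-code} if the following two
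conditions hold.

\smallskip
(i) There is a vector $y\in\reals^n$ with $y_{\bar\sigma}=y_\sigma$ such that
$\|x(\alpha)-y\|_1\le T$ for all $\alpha\in C$.

(ii) There is a real psd matrix $Q$ indexed by $C$ such that
$nh(\alpha/\beta)+Q(\alpha,\beta)\le q$ for all $\alpha,\beta\in C$, including
$\alpha=\beta$.
\smallskip

\noindent All our applications rest on the next theorem.

\begin{theorem}\label{thm:main}
Let $C$ be a $(T,q)$-code of size $M$. Put $\kappa=e^{(2T+2)/n}$ and
$t=\kappa(q+1)/n$. Then
$$
    M\le\frac{\kappa\log n}{\lambda_k-t}\,D_k
$$
for every $k\ge 1$ such that $\lambda_k>t$.
\end{theorem}

\begin{proof}
For $\alpha,\beta\in C$ put
$$
 \zeta_\sigma=\exp\big(-|x_\sigma(\alpha)-x_\sigma(\beta)|
     +i(\varphi_\sigma(\alpha)-\varphi_\sigma(\beta))\big).
$$
Then $|\sigma\alpha-\sigma\beta|=\max(|\sigma\alpha|,|\sigma\beta|)\,
|1-\zeta_\sigma|$. At a finite place we have
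$|\alpha-\beta|_v\le\max(|\alpha|_v,|\beta|_v)$. Moreover,
$\sum_vd_v\log\max(|\alpha|_v,|\beta|_v)=nh(\alpha/\beta)$. Hence for
$\alpha\ne\beta$ the product formula for $\alpha-\beta$ gives
$$
   -\sum_\sigma\log|1-\zeta_\sigma|\le nh(\alpha/\beta).
$$
To remove the singularity at $\alpha=\beta$, let $\eta=e^{-2/n}$ and
$$
   P(\alpha,\beta)=-\sum_\sigma\log|1-\eta\zeta_\sigma| .
$$
For $|\zeta|\le1$ we have
$|1-\eta\zeta|^2-\eta|1-\zeta|^2=(1-\eta)(1-\eta|\zeta|^2)\ge0$. Also
$1-\eta\ge1/n$. Therefore
\begin{equation}\label{eq:P}
   P(\alpha,\beta)\le nh(\alpha/\beta)+1\quad(\alpha\ne\beta),\qquad
   P(\alpha,\alpha)\le n\log n .
\end{equation}

Next we find a Gram matrix dominated by $P$. Expanding the logarithm,
$$
  P(\alpha,\beta)=\sum_\sigma\sum_{m\ge1}\frac{\eta^m}m\,
   e^{-m|x_\sigma(\alpha)-x_\sigma(\beta)|}
   \cos m(\varphi_\sigma(\alpha)-\varphi_\sigma(\beta)).
$$
The kernels $e^{-m|\xi-\xi'|}$ and $\cos m(\varphi-\varphi')$ are psd, so every
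term is psd. The kernel $|\xi|+|\xi'|-|\xi-\xi'|$ on $\reals$ is psd, being
twice the covariance of two-sided Brownian motion. Expanding the exponential,
we see that
\begin{equation}\label{eq:ou}
  e^{-|\xi-\xi'|}-e^{-|\xi|}e^{-|\xi'|}
   =e^{-|\xi|}e^{-|\xi'|}\big(e^{|\xi|+|\xi'|-|\xi-\xi'|}-1\big)
\end{equation}
is psd as well. Define
$$
  \bfv_\alpha=\big(\exp(-|x_\sigma(\alpha)-y_\sigma|
       +i\varphi_\sigma(\alpha))\big)_\sigma .
$$
These vectors lie in the space
$\{z\in\complexes^n:z_{\bar\sigma}=\overline{z_\sigma}\}$. It is Euclidean of
real dimension $n$, with scalar product
$(z,w)=\operatorname{Re}\sum z_\sigma\overline{w_\sigma}$. Apply \eqref{eq:ou}
with $\xi=x_\sigma(\alpha)-y_\sigma$ and $\xi'=x_\sigma(\beta)-y_\sigma$ to the
terms with $m=1$. It shows that the matrix
$P(\alpha,\beta)-\eta(\bfv_\alpha,\bfv_\beta)$ is psd. By (i) and the convexity
of the exponential,
$$
   \eta|\bfv_\alpha|^2=\eta\sum_\sigma e^{-2|x_\sigma(\alpha)-y_\sigma|}
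   \ge\eta ne^{-2T/n}=n/\kappa .
$$

Now put
$$
  \bfx_\alpha=\frac{\bfv_\alpha}{|\bfv_\alpha|},\qquad
  G_{\alpha\beta}=\frac{P(\alpha,\beta)+Q(\alpha,\beta)}
                       {\eta|\bfv_\alpha||\bfv_\beta|}.
$$
The matrix $G_{\alpha\beta}-(\bfx_\alpha,\bfx_\beta)$ is psd. Condition (ii)
gives $0\le Q(\alpha,\alpha)\le q$. By \eqref{eq:P} and (ii), we have
$G_{\alpha\beta}\le t$ for $\alpha\ne\beta$, and
$G_{\alpha\alpha}\le\kappa(n\log n+q)/n\le t+\kappa\log n$. It remains to apply
Theorem \ref{thm:spec} with $b=\kappa\log n$.
\end{proof}

{\em Remark 1.} We have not shown that the scalar products
$(\bfx_\alpha,\bfx_\beta)$ are at most $t$, since the terms with $m\ge2$ may be
negative. For this reason a bound on spherical codes cannot simply be quoted
here. What we use is the eigenvector in its proof.

\begin{corollary}\label{cor:small}
Let $n\ge100$, and let $C$ be a $(T,q)$-code of size $M$ with $q\le3T/2$.

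{\rm(a)} If $0<z\le n$ and $T\le\sqrt{zn}/20$, then
$M\le33\,n^{3/2}\log n\,(2en/z)^z$.

{\rm(b)} If $1\le r\le n$, $\Lambda=\log(en/r)$, and
$T\le\sqrt{rn/\Lambda}/20$, then $M\le33\,n^2e^{2r}$.
\end{corollary}

\begin{proof}
(a) Take $k=\lceil z\rceil\le n$. Then $\kappa\le e^{0.12}<1.13$ and
$q+1\le(0.075+0.1)\sqrt{kn}$, so $t<0.2\sqrt{k/n}$. By Lemma \ref{lem:eig}(a),
$\lambda_k-t\ge0.2/\sqrt n$. Theorem \ref{thm:main} gives
$M\le6\sqrt n\log n\,(2en/k)^k$, and $(2en/k)^k\le2en\,(2en/z)^z$.

(b) Take $z=r/\Lambda$ in (a). Then $2en/z=2\Lambda e^\Lambda\le e^{2\Lambda}$,
and $\log n\le\sqrt n$.
\end{proof}

\subsection*{3. Examples}
We now apply Theorem \ref{thm:main} to four problems. The letters $c,c'$ denote
positive absolute constants, which may change from one statement to the next.
By Northcott's theorem, the nonzero heights of algebraic numbers of bounded
degree are bounded away from zero. This will take care of fields of bounded
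degree.

\subsubsection*{\bf 3.1. \em Numbers of small height}
The elements of $K^*$ of height at most $h$ form a $(2nh,2nh)$-code, with $y=0$
and $Q=0$.

\begin{theorem}\label{thm:count}
{\rm(a)} If $n\ge100$ and $0<h\le1/40$, then
$$
   N_K(h)\le33\,n^{3/2}\log n\cdot\exp\big(3200\,nh^2\log(1/h)\big).
$$
{\rm(b)} Fix $h>0$ with $t=2he^{4h}<1$, and let
$\rho=\frac{1-\sqrt{1-t^2}}{2\sqrt{1-t^2}}$. Then, uniformly over fields of
degree $n\to\infty$,
$$
   \frac1n\log N_K(h)\le H(\rho)+o(1).
$$
\end{theorem}

\begin{proof}
For (a), take $z=1600nh^2$ in Corollary \ref{cor:small}(a). For (b), note that
$\lambda(\rho)=t$. Apply Theorem \ref{thm:main} and Lemma \ref{lem:eig}(b) with
$k=\lfloor\rho'n\rfloor$ for a fixed $\rho'>\rho$, and then let $\rho'$ tend to
$\rho$.
\end{proof}

The function in (b) is the Kabatiansky--Levenshtein exponent, and it behaves as
$2h^2\log(1/h)$ for $h\to0$. At $h=0.1$ it is less than $0.114$, while
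\eqref{eq:lm} gives $0.2$. By (a), $N_K(h)$ is polynomial in $n$ for
$h=O(n^{-1/2})$, whereas \eqref{eq:lm} gives this only for $h=O(n^{-1}\log n)$.

\subsubsection*{\bf 3.2. \em Groups of units}
Let $E\subset U_K$ have rank $r\ge1$ and basis $u_1,\dots,u_r$ modulo torsion.
Note that $r<n$. For $m\in\integers^r$ write $u^m=\prod u_i^{m_i}$. Let
$A:\reals^r\to\reals^n$ be the injective linear map with $Am=x(u^m)$, and let
$$
   B=\{w\in\reals^r:\|Aw\|_1\le1\}.
$$
We have $\|Aw\|_1=\sum_{v\mid\infty}|(b_v,w)|$, where
$b_v=(d_v\log|u_i|_v)_{i\le r}$. Thus $B$ is the polar body of the zonotope
$Z=\sum_v[-b_v,b_v]$. The standard formula for the volume of a zonotope gives
$\vol Z=2^rR(E)$. Reisner's inequality \cite{rei} states that an
origin-symmetric zonoid in $\reals^r$ and its polar have volume product at
least $4^r/r!$. Hence, as in \cite{vaa},
\begin{equation}\label{eq:vol}
   \vol B\ge\frac{2^r}{r!\,R(E)} .
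\end{equation}
By \eqref{eq:vol} and Minkowski's second theorem, there are multiplicatively
independent $\epsilon_1,\dots,\epsilon_r\in E$ such that
\begin{equation}\label{eq:mink}
   R(E)\ge\frac{(2n)^r}{r!}\,h(\epsilon_1)\cdots h(\epsilon_r).
\end{equation}
In particular, $R(E)$ is bounded away from zero when $n$ is bounded.

The next lemma shows that a group with small regulator contains a large code.
The trivial choice $Q=0$ would give $q=T$. The better value below is needed for
our constants, and it is essential in Section 3.3.

\begin{lemma}\label{lem:code}
For every $T>0$, the group $E$ contains a $(T,q)$-code of size $M$ with
$$
   q=\frac{3T}4\cdot\frac{r+2}{r+1},\qquad
   M\ge\frac{(2T)^r}{(r+1)!\,R(E)} .
$$
\end{lemma}

\begin{proof}
Let $X$ and $X'$ be the images under $A$ of two independent uniform points of
$TB$. Then $\EE\|X\|_1=rT/(r+1)$. Put $S=\EE\|X-X'\|_1$. We claim that
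\begin{equation}\label{eq:S}
   S\le\frac32\,\EE\|X\|_1 .
\end{equation}
It suffices to consider one coordinate $X_\sigma$ that is not identically zero.
It is symmetric, and the function
$\psi(s)=\PP(|X_\sigma|>s)=2\PP(X_\sigma>s)$, $s\ge0$, is log-concave by the
Brunn--Minkowski inequality. Since $\psi(0)=1$, we get $\psi(s/2)^2\ge\psi(s)$,
and so $\int_0^\infty\psi^2\ge\frac12\int_0^\infty\psi$. By symmetry and the
identity $|a-b|+|a+b|=2\max(|a|,|b|)$,
$$
  \EE|X_\sigma-X'_\sigma|=\EE\max(|X_\sigma|,|X'_\sigma|)
  =\int_0^\infty(2\psi-\psi^2)\le\frac32\int_0^\infty\psi
  =\frac32\,\EE|X_\sigma| .
$$
This proves \eqref{eq:S}.

For $\xi\in\reals^n$ put $\mu(\xi)=\EE\|\xi-X\|_1$, so that $\EE\mu(X')=S$. By
Markov's inequality, the set
$$
   \Omega=\{w\in TB:\mu(Aw)\le(1+1/r)S\}
$$
has volume at least $\vol(TB)/(r+1)$. Averaging over $w_0\in[0,1]^r$, we find a
translate $w_0+\Omega$ that contains at least $\vol\Omega$ integer points $m$.
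Let $C$ be the set of the corresponding units $u^m$, which are distinct. By
\eqref{eq:vol}, $C$ has the required size. Condition (i) holds with $y=Aw_0$.

To check (ii), define a map $\Phi$ from $\reals^n$ to the real Hilbert space
$L_2(\reals)^n$ by
$$
   \Phi(\xi)_\sigma(s)={\mathbf 1}\{s<\xi_\sigma\}-\PP(s<X_\sigma).
$$
Then $\|\Phi(\xi)-\Phi(\xi')\|^2=\|\xi-\xi'\|_1$ and $\EE\Phi(X)=0$. It follows
that $S=2\EE\|\Phi(X)\|^2$ and $\mu(\xi)=\|\Phi(\xi)\|^2+S/2$. For
$\alpha,\beta\in C$ let $\xi=x(\alpha)-y$ and $\xi'=x(\beta)-y$, and set
$Q(\alpha,\beta)=\langle\Phi(\xi),\Phi(\xi')\rangle$. This matrix is psd. Since
$nh(\alpha/\beta)=\frac12\|\xi-\xi'\|_1$, we obtain
$$
  nh(\alpha/\beta)+Q(\alpha,\beta)
   =\frac{\|\Phi(\xi)\|^2+\|\Phi(\xi')\|^2}2
   =\frac{\mu(\xi)+\mu(\xi')-S}2\le\frac{r+2}{2r}\,S .
$$
By \eqref{eq:S}, the right-hand side is at most $q$.
\end{proof}

We first record a bound that is strong when $r$ is small compared with $n$.

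\begin{theorem}\label{thm:growth}
For every number field $K$ of degree $n$ and every $E\subset U_K$ of rank
$r\ge1$,
$$
   R(E)\ge\frac1{n^2}\Big(\frac{c\,n}{r\log(en/r)}\Big)^{r/2}.
$$
\end{theorem}

\begin{proof}
By \eqref{eq:mink} we may assume that $n\ge100$. Let $\Lambda=\log(en/r)$ and
$T=\sqrt{rn/\Lambda}/20$. The code of Lemma \ref{lem:code} has $q\le9T/8$, so
Corollary \ref{cor:small}(b) applies to it. Using $(r+1)!\le(2r)^r$, we obtain
$$
  R(E)\ge\frac{(2T)^r}{(2r)^r\cdot33\,n^2e^{2r}}
      =\frac1{33\,n^2}\Big(\frac{n}{400e^4\,r\Lambda}\Big)^{r/2}.\qedhere
$$
\end{proof}

When $r$ is proportional to $n$, the constants matter. Put
$$
   A_0=1+\log0.6=0.48917\ldots,\qquad H_0=H(0.05)=0.20101\ldots .
$$

\begin{lemma}\label{lem:large}
Fix $\epsilon\in(0,1/2)$. Let $n\to\infty$ and suppose that
$\tau=r/n\ge\epsilon$. Then, uniformly in $K$ and $E$,
$$
  \frac1r\log R(E)\ge g(\tau)-o(1),\qquad
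  g(\tau)=\begin{cases}0.777,&\tau\le1/2,\\
           A_0-\log\tau-H_0/\tau,&\tau>1/2.\end{cases}
$$
\end{lemma}

\begin{proof}
Let $\theta=\min(0.6\tau,0.3)$ and $\rho=\min(\tau^2/5,0.05)$. Take
$T=\theta n$ in Lemma \ref{lem:code} and $k=\lfloor\rho n\rfloor$ in Theorem
\ref{thm:main}. Then $t=\frac34\theta e^{2\theta}+o(1)$. We have
$$
   \tfrac34\cdot0.3\cdot e^{0.6}<0.41,\qquad\lambda(0.05)>0.416 .
$$
The function $\lambda(\rho)/\sqrt\rho$ is decreasing. So for $\tau\le1/2$ we
have $\frac34\theta e^{2\theta}<0.82\tau$ and $\lambda(\rho)>0.832\tau$. By
Lemma \ref{lem:eig}(b), $\lambda_k-t\ge0.01\epsilon$ for all $\tau\ge\epsilon$
once $n$ is large. Hence the code has size at most $e^{nH(\rho)+o(n)}$. Lemma
\ref{lem:code} and Stirling's formula give
$$
   \frac1r\log R(E)\ge\log\frac{2e\theta}\tau-\frac{H(\rho)}\tau-o(1).
$$
For $\tau>1/2$ this is the claim. For $\tau\le1/2$, use
$H(\rho)\le\rho(1+\log(1+1/\rho))$ to get
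$$
   \frac{H(\rho)}\tau\le\frac\tau5\Big(1+\log\Big(1+\frac5{\tau^2}\Big)\Big)
   \le\frac{1+\log21}{10}<0.4045 .
$$
Here the middle expression increases on $(0,1/2]$, because its derivative is at
least $(1+\log21-2)/5$. It remains to note that $\log(1.2e)>1.1823$.
\end{proof}

For bounded ranks we use a theorem of Amoroso and David
\cite[Th\'eor\`eme 1.6]{ad99}. It states that for each $r$ there are constants
$c(r),\nu(r)>0$ such that multiplicatively independent elements
$\alpha_1,\dots,\alpha_r$ of a number field of degree $n$ satisfy
\begin{equation}\label{eq:ad}
   h(\alpha_1)\cdots h(\alpha_r)\ge\frac{c(r)}{n(\log3n)^{\nu(r)}} .
\end{equation}

\begin{theorem}\label{thm:rv}
There is an absolute constant $c>0$ such that
$$
    R(E)\ge c\,(4/3)^r
$$
for every number field $K$ and every subgroup $E\subset U_K$ of rank $r\ge2$.
\end{theorem}

\begin{proof}
Suppose first that $2\le r\le15$. By \eqref{eq:mink} and \eqref{eq:ad}, $R(E)$
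is at least a positive constant times $n^{r-1}(\log3n)^{-\nu(r)}$. This is
bounded away from zero.

Let $c'$ be the constant of Theorem \ref{thm:growth}. Choose
$\epsilon\in(0,1/16]$ so that $c's/\log(es)\ge9\sqrt s$ for all
$s\ge1/\epsilon$. If $16\le r\le\epsilon n$, then $n\ge256$ and
$$
   R(E)\ge n^{-2}\,3^r(n/r)^{r/4}\ge n^{-2}\,3^r(n/16)^4\ge3^r ,
$$
because $r\log(n/r)$ increases for $r\le n/e$.

Finally, let $r>\epsilon n$. The function $g$ decreases on $(1/2,1]$, so
$$
   g(\tau)\ge A_0-H_0>0.2881>\log(4/3)=0.28768\ldots
$$
for all $\tau\in[\epsilon,1]$. By Lemma \ref{lem:large}, $R(E)\ge(4/3)^r$ when
$n$ exceeds an absolute constant. The remaining degrees are covered by
\eqref{eq:mink}.
\end{proof}

{\em Remark 2.} The passage from a linear to a quadratic exponent is what makes
the proof work in all ranks. Suppose that we only had a bound $n^{O(1)}e^{T}$,
of the shape \eqref{eq:lm}, for the number of units in a translate of $TB$.
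Then \eqref{eq:vol} with the optimal choice $T=r$ would give
$R(E)\ge2^rn^{-O(1)}$. This is useful for large $r$, but says nothing for
$r<\log_2n$. It also just fails to give the next result, which needs a base
greater than $2$ when $r\le n/2$.

\subsubsection*{\bf 3.3. \em Ratios of regulators}

\begin{theorem}\label{thm:ratio}
There is an absolute constant $c>0$ such that
$$
    \frac{\Reg(K)}{\Reg(F)}\ge c\cdot1.01^{[K:\rationals]}
$$
for every number field $K$ and every subfield $F\ne K$.
\end{theorem}

\begin{proof}
Let $n=[K:\rationals]$, and let $N$ be the norm from $K$ to $F$. Suppose that
$F$ has $s$ infinite places, and that $e_v$ places of $K$ lie above the place
$v$. The group $E$ of units of $K$ whose norm is a root of unity has rank
$r=\sum_v(e_v-1)$. We put $R(E)=1$ if $r=0$. Let $\mu_F$ be the group of roots
of unity in $F$, and let $I=[U_F:\mu_FN(U_K)]$. Then
\begin{equation}\label{eq:cf}
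   \frac{\Reg(K)}{\Reg(F)}=\frac{I\cdot R(E)}{\prod_ve_v}.
\end{equation}
This is essentially \cite[Theorem 1]{cf}, and we recall the argument. The
regulator of a field is the covolume of its logarithmic unit lattice in the
hyperplane of vectors with zero sum. The measure is normalized so that the
integer points of the hyperplane have covolume one. Summation over the places
above each $v$ maps the hyperplane of $K$ onto that of $F$. It maps integer
points onto integer points, and it sends $\ell(u)$ to $\ell(Nu)$. Therefore
$\Reg(K)=R_0\cdot I\Reg(F)$, where $R_0$ is the covolume of $\ell(E)$ in the
kernel, normalized in the same way. A minor in the definition of $R(E)$
vanishes unless it omits exactly one place above each $v$, and in that case it
equals $\pm R_0$. So $R(E)=R_0\prod e_v$, which proves \eqref{eq:cf}.

By \eqref{eq:cf} and \eqref{eq:mink}, we may assume that $n$ is large. Put
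$\tau=r/n$, and note that $\prod e_v\le2^r$. We consider three cases.

{\em Case 1: $\tau<1/7$.} If $[K:F]\ge3$, then $e_v-1\ge d_v[K:F]/4$ for every
infinite place $v$ of $F$, whence $r\ge n/4$. So the extension is quadratic.
Denote its nontrivial automorphism by a bar. Every complex place of $F$ splits
in $K$, so $s\ge n/2-r$.

Let $U_1$ be the group of units of norm $1$. It has rank $r$ and cyclic
torsion, so $|U_1/U_1^2|\le2^{r+1}$. Consider the homomorphism
$U_K\to U_1/U_1^2$ given by $u\mapsto u/\bar u$. If $u$ lies in its kernel,
then $u/\bar u=w^2=w/\bar w$ for some $w\in U_1$. Thus $u/w\in U_F$ and
$Nu=(u/w)^2\in U_F^2$. Consequently, the image of $N(U_K)$ in the group
$U_F/\mu_FU_F^2$ has order at most $2^{r+1}$. That group has order $2^{s-1}$,
so $I\ge2^{s-r-2}$. Theorems \ref{thm:growth} (for $r=1$) and \ref{thm:rv} (for
$r\ge2$) give $R(E)\ge c'n^{-2}$. Hence the ratio \eqref{eq:cf} is at least
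$$
    2^{n/2-3r-2}R(E)\ge c'n^{-2}\,2^{n/14-2}.
$$

{\em Case 2: $1/7\le\tau\le1/2$.} By Lemma \ref{lem:large}, the logarithm of
the ratio is at least
$$
   (0.777-\log2)r-o(n)\ge0.0118\,n-o(n).
$$

{\em Case 3: $\tau>1/2$.} We have $\sum e_v=r+s\le n$. By the inequality of
arithmetic and geometric means, and since $(1+r/s)^s$ increases with $s$,
$$
   \prod_ve_v\le(1+r/s)^s\le(1-\tau)^{-(1-\tau)n}.
$$
By Lemma \ref{lem:large}, the logarithm of the ratio is at least
$nJ(\tau)-o(n)$, where
$$
   J(\tau)=\tau(A_0-\log\tau)-H_0+(1-\tau)\log(1-\tau).
$$
Here $J(1/2)=A_0/2-H_0>0.0435$ and $J'(\tau)=A_0-2-\log(\tau(1-\tau))$. This
derivative exceeds $-0.125$ everywhere and is positive for $\tau\ge0.7$. Thus
$J(\tau)>0.018$ on $[1/2,1)$.

Since $\log1.01<0.01$ and $2^{1/14}>1.05$, the claim holds in each case.
\end{proof}

\subsubsection*{\bf 3.4. \em Multiplicatively independent numbers}
The method also gives a bound for numbers that need not be units.

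\begin{theorem}\label{thm:indep}
Let $\alpha_1,\dots,\alpha_r$ be multiplicatively independent elements of a
number field $K$ of degree $n$, where $1\le r\le n$. Then
$$
   h(\alpha_1)\cdots h(\alpha_r)\ge
   \frac1{n^2}\Big(\frac{c}{nr\log(en/r)}\Big)^{r/2}.
$$
\end{theorem}

\begin{proof}
We may assume that $n\ge100$. Let $\Lambda=\log(en/r)$ and
$h=\sqrt{r/(n\Lambda)}/40$. The body
$\{w\in\reals^r:\sum|w_i|h(\alpha_i)\le h/2\}$ has volume
$h^r/(r!\prod h(\alpha_i))$. Some translate of it contains at least that many
integer points. Subtracting one of these points from all of them, we obtain as
many distinct products $\prod\alpha_i^{m_i}$ of height at most $h$. By
Corollary \ref{cor:small}(b) with $T=q=2nh$, we have $N_K(h)\le33n^2e^{2r}$.
Since $r!\le r^r$, the claim follows.
\end{proof}

The same argument applied to \eqref{eq:lm} gives the bound $c^r/(n^{r+1}\log n)$
of \cite{lm}. Theorem \ref{thm:indep} roughly halves the power of $n$ in it
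when $r$ is large and $n$ is much larger. For fixed $r$, the bound
\eqref{eq:ad} is stronger than Theorems \ref{thm:growth} and \ref{thm:indep}.
The advantage of the latter is their dependence on $r$.

We have not optimized the bases $4/3$ and $1.01$. Only the first term of the
kernel $P$ enters our eigenvalue problem, and real places are treated in the
same way as complex ones. In rank one, the polynomial factor in Theorem
\ref{thm:main} outweighs the gain, and the method says nothing new about
Lehmer's conjecture. By Theorem \ref{thm:rv}, the Bertrand--Rodriguez Villegas
conjecture for groups of units is equivalent to that remaining case.

\end{document}
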